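\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mmdsqu}{\widehat{\mathrm{MMD}}{}_U^2}
\newcommand{\tp}{^\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rate}{\mathcal{R}_{m,n}}
\newcommand{\setX}{\mathbf{X}}
\newcommand{\setY}{\mathbf{Y}}
\newcommand{\setZ}{\mathbf{Z}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\title{Linear-time unbiased estimators, with optimal error,\\ for the variance of MMD estimators}
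\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing a kernel for a two-sample test based on the maximum mean discrepancy (MMD),
or testing which of two distributions is closer to a third,
calls for the variance of an MMD estimator.
\citet{sd} gave unbiased estimators for this variance,
and for that of a difference of two correlated MMD estimators,
which take $\bigO(n^2)$ time on $n$ samples.
\citet{zhong} reached $\bigO(n \log n)$ for the Laplace kernel on the real line.
We show that $\bigO(n)$ time is enough for both variances, for every kernel and on every domain.
Our estimators are randomized and exactly unbiased.
For bounded kernels they have the same minimax-optimal error rate as the quadratic-time estimators,
including the faster rate near the null.
For fixed distributions, under mild conditions,
$\bigO(n/\varepsilon)$ time brings their variance within a factor $1 + \varepsilon$ of that of the quadratic-time estimators.
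Linear time is the best possible,
and incomplete $U$-statistics need $\Omega(n^{3/2})$ kernel evaluations for the same guarantee.
\end{abstract}

We assume some familiarity with the MMD \citep{gretton};
\citet{bounliphone}, \citet{opt} and \citet{liu} explain how its variance is used.

Let $k(x,y) = \inner{\varphi(x)}{\varphi(y)}$ be a measurable positive semidefinite kernel with a separable RKHS $\h$.
The letters $A, B$ range over the populations $X, Y$ and, when it is present, $Z$.
We always assume $\E k(A,A) < \infty$, so that
\[
  \mu_A = \E \varphi(A),
  \qquad
  \xi_A(x) = \varphi(x) - \mu_A,
  \qquad
  \Sigma_A = \E\big[ \xi_A(A) \otimes \xi_A(A) \big]
\]
are well defined.
From independent samples of size $m \ge 2$, the squared MMD $\norm{\mu_X - \mu_Y}^2$ is estimated by
\[
  \mmdsqu(\setX,\setY)
  = \frac{1}{m(m-1)} \sum_{i \ne j}
    \big[ k(X_i,X_j) + k(Y_i,Y_j) - k(X_i,Y_j) - k(X_j,Y_i) \big]
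.\]
Let $V_m$ be the variance of either $\mmdsqu(\setX,\setY)$ or $\mmdsqu(\setX,\setY) - \mmdsqu(\setX,\setZ)$.
Its leading term is $4\zeta/m$, for a quantity $\zeta$ which vanishes when the distributions coincide.
To estimate $V_m$ we have independent samples of sizes $n_A \ge 4$, not necessarily equal to $m$.
Write $n = \min_A n_A$ and $n_+ = \sum_A n_A$.

\citet{sd} constructed an unbiased estimator $\hat V_m$ for equal $n_A$, which reads all of the kernel matrices.
\citet{zhong} extended the two-sample version to unequal sizes,
and computed it in quasi-linear time for the univariate Laplace kernel.
\citet{choi} approximate the MMD statistic itself in near-linear time for several product kernels in fixed dimension.
For a general kernel, the usual way to save time is to keep only some terms of each sum \citep{blom,chenkato}.
In the same spirit, \citet{sun} and \citet{goda} give unbiased estimators
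for the variance of a conditional expectation, of which $\zeta$ is an example.
These have mean squared error of order $1/n$ at linear cost,
whereas the quadratic-time estimator of $\zeta$ achieves $1/n^2$ under the null.

We show that this loss is avoidable.
Write $\lesssim$ for inequality up to a universal constant, and put
\[
  \kappa = \max_A \big( \E k(A,A)^4 \big)^{1/4},
  \qquad
  \rate = \frac{1}{m^2} \left( \frac{\kappa^2 \zeta}{n} + \frac{\kappa^4}{n^2} \right) + \frac{\kappa^4}{m^4 n}
.\]
For each integer $N \ge n$ we construct an unbiased estimator $\tilde V_m$, given in \eqref{eq:final-est},
which runs in worst-case time $\bigO(n_+ + N)$.
Its average over its internal randomness is $\hat V_m$ on every data set, and if $\kappa < \infty$ then
\begin{equation} \label{eq:main}
  0 \le \Var \tilde V_m - \Var \hat V_m \lesssim \frac{n}{N} \, \rate
.\end{equation}
It needs no knowledge of $\kappa$ or $\zeta$.
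For bounded kernels, $\rate$ is the minimax rate, so $N = n$ already gives optimal error; see \eqref{eq:final-bounded} and \eqref{eq:minimax}.
Letting $N/n$ grow arbitrarily slowly recovers the leading constant of $\Var \hat V_m$ as well, under the conditions of \eqref{eq:final-ratio}.

\Cref{sec:formulas} recalls the variance and finds the error of $\hat V_m$.
\Cref{sec:core} solves the underlying Monte Carlo problem,
\cref{sec:terms} applies the solution to each term of the variance,
and \cref{sec:lower} gives the lower bounds.
We charge unit time for a kernel evaluation, an operation on real numbers, or a uniform random draw.
A distribution on $r$ points can then be sampled in constant time after $\bigO(r)$ preparation \citep{vose}.
Our constants are large, and we do not claim a speedup at small sample sizes.

\section{Variance formulas} \label{sec:formulas}

\subsection{Variance of the MMD estimator and of a difference}

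Both statistics are $U$-statistics with kernel $\sum_{A,B} c_{AB} \, k(A_1,B_2)$, where respectively
\[
  c = \begin{pmatrix} 1 & -1 \\ -1 & 1 \end{pmatrix},
  \qquad
  c = \begin{pmatrix} 0 & -1 & 1 \\ -1 & 1 & 0 \\ 1 & 0 & -1 \end{pmatrix}
.\]
Each $c$ is symmetric, and each row has two nonzero entries which sum to zero.
With $f_A = \sum_B c_{AB} \, \mu_B$, this kernel minus its mean is
\[
  \sum_A \inner{f_A}{\xi_A(A_1)} + \sum_A \inner{f_A}{\xi_A(A_2)}
  + \sum_{A,B} c_{AB} \inner{\xi_A(A_1)}{\xi_B(B_2)}
.\]
The summands are uncorrelated, and those in the last sum have mean zero given either argument. Hence
\begin{equation} \label{eq:var}
  V_m = \frac{4}{m} \zeta + \frac{2}{m(m-1)} \tau,
  \qquad
  \zeta = \sum_A \zeta_A,
  \qquad
  \tau = \sum_{A,B} c_{AB}^2 \tau_{AB}
,\end{equation}
where $\zeta_A = \inner{f_A}{\Sigma_A f_A}$ and $\tau_{AB} = \inner{\Sigma_A}{\Sigma_B}_\HS$.
These are the formulas of \citet{sd}, in the centered form used for two samples by \citet{wei}.

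\subsection{Quadratic-time estimator} \label{sec:quadratic}

Taking points with different subscripts to be independent, we can expand
\begin{equation} \label{eq:expand}
\begin{aligned}
  \zeta_A &= \sum_{B,B'} c_{AB} c_{AB'} \E\big[ k(A_1,B_2) k(A_1,B'_3) - k(A_1,B_2) k(A_4,B'_3) \big],
\\
  \tau_{AB} &= \E\big[ k(A_1,B_2)^2 - k(A_1,B_2) k(A_1,B_3) - k(A_1,B_2) k(A_4,B_2) + k(A_1,B_2) k(A_4,B_3) \big]
.\end{aligned}
\end{equation}
Each term is the expectation of a product $F$ of two kernel values, involving at most four points.
Choose an index for each of those points, independently and uniformly from the appropriate sample, and call the tuple $I$.
Let $\mathcal D$ be the event that indices into the same sample are distinct, and let $\pi = \Pr(\mathcal D)$.
Then $\pi \ge \max(1 - 6/n, \, 3/32)$, so that
\begin{equation} \label{eq:pi}
  \E_I (\ind_{\mathcal D}/\pi - 1)^2 = 1/\pi - 1 \lesssim 1/n
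.\end{equation}
Replacing every $\E F$ by the $U$-statistic $\E_I[ F(I) \ind_{\mathcal D}/\pi ]$
defines unbiased estimators $\hat\zeta_A$, $\hat\tau_{AB}$, $\hat\zeta$, $\hat\tau$ and $\hat V_m$.
For equal sample sizes, the two choices of $c$ give the two final estimators of \citet{sd}.

We need to know how accurate $\hat V_m$ is. Suppose $\kappa < \infty$.
By $k(x,y)^2 \le k(x,x) k(y,y)$ and H\"older's inequality,
\begin{equation} \label{eq:F-moment}
  \E F(I)^2 \le \kappa^4 \quad \text{for every fixed $I$, with or without repeated indices}
.\end{equation}
In the orthogonal Hoeffding decomposition of each $U$-statistic \citep[Chapter~5]{serfling},
the components of order $d$ thus have total variance $\lesssim \kappa^4/n^d$.
In particular, $\Var \hat\tau \lesssim \kappa^4/n$.

To find the components of $\hat\zeta$,
substitute $\PP_B + \epsilon_1 (\delta_x - \PP_B) + \epsilon_2 (\delta_y - \PP_B)$ for $\PP_B$ in the identity $\E \hat\zeta = \zeta$.
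Both sides are polynomials in $\epsilon_1, \epsilon_2$.
On the left, the coefficient of $\epsilon_1$ is $n_B$ times the component belonging to one point of sample $B$,
and that of $\epsilon_1 \epsilon_2$ is $n_B(n_B-1)$ times the component belonging to a pair.
On the right, the coefficient of $\epsilon_1$ is
\[
  \iota_B(x) = \inner{f_B}{\xi_B(x)}^2 - \zeta_B + 2 \sum_A c_{AB} \inner{\xi_B(x)}{\Sigma_A f_A}
.\]
It follows that
\begin{equation} \label{eq:first-order}
  0 \le \Var \hat\zeta - \sum_B \frac{\Var \iota_B(B)}{n_B} \lesssim \frac{\kappa^4}{n^2}
.\end{equation}
If all the distributions coincide, with covariance $\Sigma$,
the coefficient of $\epsilon_1 \epsilon_2$ on the right is $4 \inner{\xi_B(x)}{\Sigma \xi_B(y)}$.
Summing over pairs in the smallest sample gives, in that case,
\begin{equation} \label{eq:second-order}
  \Var \hat\zeta \ge \frac{8 \tr \Sigma^4}{n(n-1)}
.\end{equation}

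When the kernel is bounded, we may take $\kappa$ to be $\sup_x k(x,x)$ instead; every bound remains valid.
Then $\abs{\inner{f_B}{\xi_B(x)}} \le 4\kappa$ and $\norm{\Sigma_A} \le \kappa$, so that
$\E \inner{f_B}{\xi_B(B)}^4 \le 16 \kappa^2 \zeta_B$ and
$\E \inner{\xi_B(B)}{\Sigma_A f_A}^2 \le \kappa^2 \zeta_A$.
Thus $\Var \iota_B(B) \lesssim \kappa^2 \zeta$, and \eqref{eq:first-order} yields
\begin{equation} \label{eq:quad-rate}
  \Var \hat V_m \lesssim \rate \qquad \text{with } \kappa = \sup_x k(x,x)
.\end{equation}

\section{Estimator of a mean square} \label{sec:core}

The hard terms are the $\zeta_A$, and they reduce to the following problem.
Let $a$ and $b$ be independent random vectors in the unit ball of $\h$, which we call a \emph{row} and a \emph{column}.
In constant time we can draw a new row or column, or evaluate $\inner{a}{b}$ for a row and a column already drawn.
We want to estimate
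\[
  \theta = \E_a \, g(a)^2, \qquad \text{where } g(a) = \E_b \inner{a}{b}
,\]
without bias, in time $\bigO(N)$, and with variance $\lesssim \theta/N + 1/N^2$.

A small $\theta$ may come from many rows with small means, or from a few rows with large means.
To cover every case, we will look at many rows coarsely and then at fewer and fewer rows more precisely,
favoring those whose means seem large.
Adaptive allocation of this kind is used in nested simulation \citep{giles},
and by \citet{leevaliant} to estimate the fraction of positively biased coins when the biases have a known gap.
With plain averages, each of about $\log N$ levels of precision could cost at least $N$.
We therefore begin by using the inner product structure to compute many row means more cheaply.

\subsection{Pivot rows} \label{sec:pivots}

Fix rows $a_1, \dots, a_r$, columns $b_1, \dots, b_q$, and an integer $p \ge 1$.
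We will approximate every row, with small coefficients, by a combination of at most $p$ pivot rows.
Controlling a greedy choice through a determinant is a familiar idea \citep{srinivas,devore}.

Suppose first that $r > p$. With $e_i$ the standard basis of $\R^r$, put
\[
  u_i = \sqrt{p/q} \, \big( \inner{a_i}{b_l} \big)_{l=1}^q \in \R^q,
  \qquad
  v_i = (u_i, e_i) \in \R^{q+r}
.\]
Select $p$ of the $v_i$ in turn, each time taking one farthest from the span of those already selected.
Call the selected index set $P$, and the successive distances $d_1 \ge \dots \ge d_p$.
Every other $v_i$ is within $d_p$ of the final span.

Let $U$ be the $p \times q$ matrix with rows $u_j$, $j \in P$.
It is $\sqrt{p/q}$ times a product of two operators with Hilbert--Schmidt norms at most $\sqrt p$ and $\sqrt q$,
so its singular values sum to at most $p$.
Since $\log(1 + x^2) \le x$ for $x \ge 0$,
\[
  d_p^{2p} \le \prod_{j=1}^p d_j^2 = \det( \mathrm{Id} + U U\tp ) \le \exp(p)
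,\]
and so $d_p^2 < 3$.
For $i \notin P$, let $w_i \in \R^P$ hold the coefficients of the projection of $v_i$ onto the span.
Its squared distance from the span is $\norm{u_i - \sum_j w_{ij} u_j}^2 + 1 + \norm{w_i}^2$.
For $i \in P$, let $w_i$ be the $i$th coordinate vector; if $r \le p$, put every index in $P$.
In all cases,
\begin{equation} \label{eq:pivots}
  \norm{w_i}^2 + \frac{p}{q} \sum_{l=1}^q \inner{a_i - a_i^\circ}{b_l}^2 \le 2
  \quad \text{for every } i,
  \qquad \text{where } a_i^\circ = \sum_{j \in P} w_{ij} a_j
.\end{equation}
The selection is $p$ steps of pivoted Cholesky factorization of the matrix $(\inner{u_i}{u_j} + \delta_{ij})_{ij}$,
which reads only its diagonal and $p$ of its columns.
Including the triangular solves for the $w_i$, it takes time $\bigO(rqp + rp^2)$.

\subsection{Row means} \label{sec:rows}

Now fix rows $a_1, \dots, a_r$ and integers $t, p \ge 1$.
Draw $q = p^4$ columns and find pivots as above.
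Let $b'$ be the average of $tp$ new columns, and $b''$ the average of another $s = \lceil t/p \rceil + p^2$.
Using $a_i^\circ$ as a control variate, set
\[
  \hat g_i
  = \inner{a_i^\circ}{b'} + \inner{a_i - a_i^\circ}{b''}
  = \inner{a_i}{b''} + \sum_{j \in P} w_{ij} \inner{a_j}{b' - b''}
.\]
Only the pivots are evaluated against $b'$, so this step takes time $\bigO(rs + tp^2 + rp)$.

By \eqref{eq:pivots}, $\norm{a_i^\circ}^2 \le 2p$ and $\norm{a_i - a_i^\circ}^2 \le (1 + \sqrt{2p})^2 \le 6p$.
Let $S = \E[b \otimes b]$, and let $\hat S$ be its empirical version on the first $q$ columns,
so that $\E \norm{S - \hat S}_\HS^2 \le 1/q = p^{-4}$.
Again by \eqref{eq:pivots},
\[
  \sigma_i^2 := \E_b \inner{a_i - a_i^\circ}{b}^2 \le \frac{2}{p} + 6p \norm{S - \hat S}_\HS,
  \qquad \text{so} \qquad
  \E \sigma_i^4 \le \frac{80}{p^2}
.\]

Condition on those $q$ columns.
Then $\hat g_i - g(a_i)$ is a sum of two centered averages.
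An average of $h$ independent copies of a centered variable $D$ has fourth moment at most $3 (\E D^2)^2/h^2 + \E D^4/h^3$.
The first average has $D^2 \le 8p$ and $h = tp$, so its fourth moment is $\lesssim 1/t^2$.
The second has $D^2 \le 24p$, $\E D^2 \le \sigma_i^2$ and $h = s$, so its unconditional fourth moment is at most
\[
  \frac{3 \E \sigma_i^4}{s^2} + \frac{24 p \E \sigma_i^2}{s^3}
  \lesssim \frac{1}{p^2 s^2} + \frac{1}{s^3}
  \le \frac{2}{t^2}
,\]
using $s \ge p^2$ and $ps \ge t$.
Altogether, for any given rows,
\begin{equation} \label{eq:rows}
  \max_i \, \E \big( \hat g_i - g(a_i) \big)^4 \lesssim \frac{1}{t^2}
  \qquad \text{in time} \qquad
  \bigO\left( \frac{rt}{p} + (r + t) p^5 \right)
.\end{equation}

\subsection{Coarse estimator} \label{sec:coarse}

We next estimate $\theta$ with error of order $\theta + 1/M$, for $M = 2^J$ and an integer $J \ge 0$.
The method is weighted resampling, as in the auxiliary particle filter of \citet{pitt}.
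For $0 \le j \le J$ let
\[
  \ell_j = \big( 1 + \min(j, J-j) \big)^2,
  \qquad
  r_j = \ell_j \, 2^{J-j}
,\]
so that $r_0 = M$, $r_J = 1$, and $\sum_j 1/\ell_j < 4$.
Start from $M$ independent rows, each with weight $1/M$.
Stage $j = 1, \dots, J$ receives $r_{j-1}$ rows $a_i$ with weights $\omega_i$, and does the following.
\begin{enumerate}
\item Compute the $\hat g_i$ of \cref{sec:rows} from new columns, with $t = 2^j$ and $p = \ell_j^2$.
\item Set $s_i = \hat g_i^2 + 2^{-j}$ and $W = \sum_i \omega_i s_i$.
\item Draw $r_j$ rows independently, choosing $a_i$ with probability $\omega_i s_i / W$.
  Pass them on, giving each copy of $a_i$ the weight $W / (r_j s_i)$.
\end{enumerate}
At the end there is one row $a$, with weight $\omega$.
Let $b'$ and $b''$ be independent averages of $M$ new columns each, and return
\[
  T_M = \omega \inner{a}{b'} \inner{a}{b''}
.\]

For any function of the rows, each stage preserves the conditional expectation of its weighted sum.
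Hence $\E T_M = \E[\omega \, g(a)^2] = \theta$.

For the second moment, let $\psi = g^2 + 1/M$, and let $G_j$ be the weighted sum of $\psi$ after stage $j$.
Given $a$, each inner product in $T_M$ has second moment at most $\psi(a)$, so $\E T_M^2 \le \E G_J^2$.
At the start, since $\psi \le 2$,
\[
  \E G_0^2 \le (\theta + 1/M)^2 + \frac{2}{M} (\theta + 1/M) \le 3 (\theta + 1/M)^2
.\]
In stage $j$, write $g_i = g(a_i)$, $\psi_i = \psi(a_i)$, and $\lambda_i = 2 + 2^{j+1} (\hat g_i - g_i)^2$.
By $(x+y)^2 \le 2x^2 + 2y^2$, each of $s_i$ and $g_i^2 + 2^{-j}$ is at most $\lambda_i$ times the other.
Also $\psi_i \le g_i^2 + 2^{-j} \le 2^{J-j} \psi_i$. Therefore
\[
  \psi_i / s_i \le \lambda_i,
  \qquad
  s_i \le 2^{J-j} \lambda_i \psi_i
.\]
Given everything before the resampling step, $G_j$ has mean $G_{j-1}$ and variance at most
\[
  \frac{1}{r_j} \Big( \sum_i \omega_i s_i \Big) \Big( \sum_i \frac{\omega_i \psi_i^2}{s_i} \Big)
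  \le \frac{1}{\ell_j} \Big( \sum_i \omega_i \psi_i \lambda_i \Big)^2
.\]
Given the earlier stages, \eqref{eq:rows} bounds the second moment of every $\lambda_i$ by a universal constant $C$.
Minkowski's inequality, which does not require the $\lambda_i$ to be independent,
now gives $\E G_j^2 \le (1 + C/\ell_j) \E G_{j-1}^2$.
The product of these factors is at most $\exp(4C)$.

Finally, $r_{j-1} \le 8 \ell_j 2^{J-j}$, so by \eqref{eq:rows} the time for stage $j$ is at most a constant times
\[
  \frac{r_{j-1} 2^j}{\ell_j^2} + (r_{j-1} + 2^j) \ell_j^{10} + r_j
  \lesssim M \left( \frac{1}{\ell_j} + \ell_j^{11} \, 2^{-\min(j, J-j)} \right)
.\]
The sum of the last factor over $j$ is bounded independently of $J$.
So $T_M$ takes worst-case time $\bigO(M)$, and for a universal constant $C_0$,
\begin{equation} \label{eq:coarse}
  \E T_M = \theta,
  \qquad
  \E T_M^2 \le C_0 (\theta + 1/M)^2
.\end{equation}

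\subsection{Final mean square estimator}

Rounding up, let $N = 2^L$.
An average of $N/M$ copies of $T_M$ has the variance we want if $M$ is near $\min(1/\theta, N)$.
Like \citet{leevaliant}, we find the right scale with a pilot run.

A \emph{trial} at level $J$ averages $\lceil 256 C_0 \rceil$ independent copies of $T_{2^J}$,
and is \emph{high} if the average exceeds $2 \cdot 2^{-J}$.
By Chebyshev's inequality, the average is within $(\theta + 2^{-J})/4$ of $\theta$ with probability at least $15/16$.
On that event the trial is not high if $\theta \le 2^{-J}$, and is high if $\theta \ge 4 \cdot 2^{-J}$.

For $J = 0, 1, \dots, L-1$, run $2(L-J) + 1$ independent trials, and stop if most are high.
Let $\hat J$ be the level at which we stop, or $L$ if we never do, and put $\hat M = 2^{\hat J}$.
Let $\tilde\theta$ be the average of $N/\hat M$ new copies of $T_{\hat M}$.
The pilot takes time of order $\sum_J (L - J + 1) 2^J \lesssim N$, and the final average also takes $\bigO(N)$.

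Given the pilot, $\tilde\theta$ has mean $\theta$. Thus \eqref{eq:coarse} gives
\[
  \Var \tilde\theta \le \frac{2 C_0}{N} \Big( \theta^2 \E \hat M + \E[ 1/\hat M ] \Big)
.\]
In either of the two ranges of $\theta$ above, the majority at level $J = L - d$ is wrong with probability at most
$2^{2d+1} 16^{-(d+1)} = 4^{-d}/8$.
Separating the cases $1/\hat M < \theta$, $\hat J = L$, and a wrong stop,
\[
  \E[ 1/\hat M ] \le \theta + \frac1N + \sum_{d \ge 1} \frac{2^d}{N} 4^{-d} = \theta + \frac2N
.\]
If $\theta > 0$, let $J_0$ be the least integer with $2^{J_0} \ge 4/\theta$.
To reach $\hat J \ge J_0 + i$ takes $i$ wrong majorities in a row, which has probability at most $8^{-i}$.
So $\E \hat M \le 2^{J_0} \sum_{i \ge 0} 4^{-i} \le 11/\theta$.
We conclude that, in worst-case time $\bigO(N)$,
\begin{equation} \label{eq:core}
  \E \tilde\theta = \theta,
  \qquad
  \Var \tilde\theta \lesssim \frac{\theta}{N} + \frac{1}{N^2}
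.\end{equation}

\section{Linear-time estimators of terms} \label{sec:terms}

We return to the terms of \eqref{eq:var}, and fix $N \ge n$.
The constructions apply to any data set; bounds involving $\kappa$ assume that it is finite.

\subsection{Second-order terms} \label{sec:direct}

For each product $F$ in \eqref{eq:expand},
the \emph{direct} estimator averages $F(I) \ind_{\mathcal D}/\pi$ over $N$ independent draws of $I$.
Its mean given the data is the corresponding $U$-statistic.
It is integrable, since on $\mathcal D$ each point appears at most twice in $F$ and $\E k(A,A) < \infty$.
Let $\tilde\tau_{AB}$ use the direct estimator for each of its four products.
By \eqref{eq:pi} and \eqref{eq:F-moment},
\begin{equation} \label{eq:tau}
  \E[ \tilde\tau_{AB} \mid \text{data} ] = \hat\tau_{AB},
  \qquad
  \E ( \tilde\tau_{AB} - \hat\tau_{AB} )^2 \lesssim \frac{\kappa^4}{N}
.\end{equation}

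\subsection{First-order terms}

Let $\bar\mu_A$, $\bar\Sigma_A$, $\bar f_A$ and $\bar\zeta_A = \inner{\bar f_A}{\bar\Sigma_A \bar f_A}$
be the population quantities evaluated at the empirical distributions.
We estimate $\bar\zeta_A$ and $\hat\zeta_A - \bar\zeta_A$ separately.

The plug-in value $\bar\zeta_A$ replaces each $\E F$ in \eqref{eq:expand} by $\E_I F(I)$.
So $\hat\zeta_A - \bar\zeta_A$ is a signed sum of eight terms $\E_I[ F(I) (\ind_{\mathcal D}/\pi - 1) ]$.
Let $\Delta_A$ estimate each of them by an average over $N$ draws of $I$.
By \eqref{eq:pi} and \eqref{eq:F-moment},
\begin{equation} \label{eq:delta}
  \E \Var[ \Delta_A \mid \text{data} ] \lesssim \frac{\kappa^4}{nN}
.\end{equation}

For $\bar\zeta_A$, first read the diagonals of the kernel matrices, in time $\bigO(n_+)$, and compute
\[
  R_A = \frac{1}{n_A} \sum_i k(A_i,A_i),
  \qquad
  R = \sum_A R_A,
  \qquad
  D_A = \sum_{B} \sum_l \frac{\abs{c_{AB}}}{n_B} \sqrt{k(B_l,B_l)} \le 2 \sqrt{R}
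.\]
Put $\Lambda_A = 2 R_A D_A^2 \le 8 R^2$.
If $\Lambda_A = 0$, then $\bar\zeta_A = 0$ and we set $\tilde\theta_A = 0$.
Otherwise, define a random row, indexed by $(i,j)$, and a random column, indexed by $(B,l)$:
\begin{align*}
  a &= \frac{\varphi(A_i) - \varphi(A_j)}{\sqrt{2 k(A_i,A_i) + 2 k(A_j,A_j)}}
  &&\text{with probability } \frac{k(A_i,A_i) + k(A_j,A_j)}{2 n_A^2 R_A},
\\
  b &= \frac{c_{AB} \, \varphi(B_l)}{\sqrt{k(B_l,B_l)}}
  &&\text{with probability } \frac{\abs{c_{AB}} \sqrt{k(B_l,B_l)}}{n_B D_A}
.\end{align*}
To draw $(i,j)$, choose one index in proportion to its diagonal entry and the other uniformly, and order them at random.
Both vectors lie in the unit ball, and $\inner{a}{b}$ costs two kernel evaluations.
Since $\E[a \otimes a] = \bar\Sigma_A / (2R_A)$ and $\E b = \bar f_A / D_A$, we have $\theta = \bar\zeta_A / \Lambda_A$.
The estimator $\tilde\theta_A$ of \eqref{eq:core} therefore satisfies
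\begin{equation} \label{eq:plugin}
  \E[ \Lambda_A \tilde\theta_A \mid \text{data} ] = \bar\zeta_A,
  \qquad
  \Var[ \Lambda_A \tilde\theta_A \mid \text{data} ] \lesssim \frac{R^2 \bar\zeta_A}{N} + \frac{R^4}{N^2}
.\end{equation}

We now average this bound over the data. Minkowski's inequality gives $\E R^4 \le (3\kappa)^4$, and
\[
  \bar\zeta_A \le \frac{2}{n_A} \sum_i \inner{f_A}{\xi_A(A_i)}^2 + 2 R \norm{\bar f_A - f_A}^2
.\]
For the first part, $R - k(A_i,A_i)/n_A$ is independent of $A_i$, and $\norm{f_A}^2 \le 4\kappa$, so
\[
  \E\big[ R^2 \inner{f_A}{\xi_A(A_i)}^2 \big]
  \lesssim \kappa^2 \zeta_A + \frac{\kappa}{n^2} \E\big[ k(A,A)^2 \norm{\xi_A(A)}^2 \big]
  \lesssim \kappa^2 \zeta_A + \frac{\kappa^4}{n^2}
.\]
For the second, we use the Hilbert space Marcinkiewicz--Zygmund inequality
$\E \norm{\bar\mu_B - \mu_B}^8 \lesssim n_B^{-4} \E \norm{\xi_B(B)}^8$,
a consequence of symmetrization and the Kahane--Khintchine inequality \citep[Chapters~4 and~6]{lt}.
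With H\"older's inequality it gives
\[
  \E\big[ R^3 \norm{\bar f_A - f_A}^2 \big]
  \le \big( \E R^4 \big)^{3/4} \big( \E \norm{\bar f_A - f_A}^8 \big)^{1/4}
  \lesssim \frac{\kappa^4}{n}
.\]
Thus $\E[ R^2 \bar\zeta_A ] \lesssim \kappa^2 \zeta_A + \kappa^4/n$.

One adjustment keeps the estimator integrable when we know only that $\E k(A,A) < \infty$.
Write $R = \sum_u x_u$, where the $x_u$ are the independent variables $k(B_l,B_l)/n_B$.
Let $\mathcal B$ be the event that some $x_u$ exceeds $R/2$, and define
\[
  \tilde\zeta_A = \begin{cases}
    \Lambda_A \tilde\theta_A + \Delta_A & \text{outside } \mathcal B, \\
    \text{the direct estimator of $\zeta_A$ from \cref{sec:direct}} & \text{on } \mathcal B.
  \end{cases}
\]
Outside $\mathcal B$ we have $\sum_u x_u^2 \le R^2/2$.
Since $\E \abs{\tilde\theta_A} \lesssim 1$ given the data, and $\E_I \abs{F(I)} \le R^2$, there
\[
  \E\big[ \abs{\tilde\zeta_A} \mid \text{data} \big] \lesssim R^2 \le 2 \sum_{u \ne v} x_u x_v
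,\]
which is integrable.

The adjustment costs little.
Each product in $\zeta_A$ has $\E_I F(I)^2 \le H_A R^2$, where $H_A = \frac{1}{n_A} \sum_i k(A_i,A_i)^2$, and
\[
  \E[ \ind_{\mathcal B} H_A R^2 ]
  \le \big( \E H_A^2 \big)^{1/2} \Big( 16 \sum_u \E x_u^4 \Big)^{1/2}
  \lesssim \frac{\kappa^4}{n^{3/2}}
.\]
So $\mathcal B$ contributes $\lesssim \kappa^4 / (n^{3/2} N)$ to the expected conditional variance.
Combining this with \eqref{eq:delta}, \eqref{eq:plugin} and $N \ge n$, we get
\begin{equation} \label{eq:zeta}
  \E[ \tilde\zeta_A \mid \text{data} ] = \hat\zeta_A,
  \qquad
  \E ( \tilde\zeta_A - \hat\zeta_A )^2 \lesssim \frac{1}{N} \left( \kappa^2 \zeta_A + \frac{\kappa^4}{n} \right)
.\end{equation}

\subsection{Final variance estimator}

For either choice of $c$, our estimator is
\begin{equation} \label{eq:final-est}
  \tilde V_m = \frac{4}{m} \sum_A \tilde\zeta_A + \frac{2}{m(m-1)} \sum_{A,B} c_{AB}^2 \, \tilde\tau_{AB}
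.\end{equation}
It takes worst-case time $\bigO(n_+ + N)$.
It is integrable, with mean $\hat V_m$ given the data, so it is unbiased for $V_m$ whenever $\E k(A,A) < \infty$ for each $A$.
If $\kappa < \infty$, then \eqref{eq:tau} and \eqref{eq:zeta} give
\[
  \Var \tilde V_m - \Var \hat V_m = \E ( \tilde V_m - \hat V_m )^2 \lesssim \frac{n}{N} \, \rate
,\]
which proves \eqref{eq:main}.
For a kernel with $k(x,x) \le \kappa$, taking $N = n$ and using \eqref{eq:quad-rate} gives a linear-time unbiased estimator with
\begin{equation} \label{eq:final-bounded}
  \E ( \tilde V_m - V_m )^2
  \lesssim \frac{1}{m^2} \left( \frac{\kappa^2 \zeta}{n} + \frac{\kappa^4}{n^2} \right) + \frac{\kappa^4}{m^4 n}
  \qquad \text{for all distributions}
.\end{equation}

The unbalanced variance considered by \citet{zhong} is another linear combination of the same $\zeta_A$ and $\tau_{AB}$.
Changing the coefficients in \eqref{eq:final-est} therefore estimates it too,
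without bias and in linear time, with added error controlled by \eqref{eq:tau} and \eqref{eq:zeta}.

\subsection{Comparison at fixed distributions}

Fix a kernel and distributions with $\kappa < \infty$.
Let all $n_A = n \to \infty$, and let $m \ge n$;
this covers both $m = n$ and estimation from a minibatch.
Suppose that either
\begin{itemize}
\item[(a)] all the distributions coincide, and their covariance is nonzero; or
\item[(b)] $\Var \iota_B(B) > 0$ for some $B$.
\end{itemize}
We have $\frac m4 \hat V_m = \hat\zeta + \hat\tau / (2m-2)$, and the second term has standard deviation $\bigO(n^{-3/2})$.
In case (a), $\zeta = 0$ and \eqref{eq:second-order} gives $\Var \hat V_m = \Omega(m^{-2} n^{-2})$.
In case (b), \eqref{eq:first-order} gives $\Var \hat V_m = \Omega(m^{-2} n^{-1})$.
Either way $\rate = \bigO(\Var \hat V_m)$, so \eqref{eq:main} becomes
\begin{equation} \label{eq:final-ratio}
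  \frac{\Var \tilde V_m}{\Var \hat V_m} = 1 + \bigO\left( \frac nN \right)
,\end{equation}
now with a constant depending on the kernel and the distributions.

Condition (b) is mild.
For two samples, it holds whenever $k$ is continuous and $\PP_X$, $\PP_Y$ have different mean embeddings and the same connected support in $\R^d$.
To see this, put $f(x) = \inner{\mu_X - \mu_Y}{\varphi(x)}$.
The linear terms cancel in
\[
  \iota_X(x) + \iota_Y(x) = \big( f(x) - \E f(X) \big)^2 + \big( f(x) - \E f(Y) \big)^2 + \text{constant}
.\]
If (b) failed, this would be constant on the support.
Then $f$ would take at most two values there, and hence only one.
That contradicts $\E f(X) - \E f(Y) = \norm{\mu_X - \mu_Y}^2 > 0$.

\section{Lower bounds} \label{sec:lower}

\subsection{Arbitrary estimators}

Fix any kernel, scaled so that $k(x,x) \le 1$, which has two points with $\delta = \norm{\varphi(x_1) - \varphi(x_0)} > 0$.
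Let $z \in [1/n, 1]$.
We use Le Cam's two-point method \citep[Chapter~2]{tsybakov}, with distributions supported on $\{x_0, x_1\}$.

Take $B$ with $n_B = n$.
Let $\PP_B$ give $x_1$ probability $1/4 + u$, and let the other distributions give it probability $1/4$.
Writing $\sigma_A^2$ for the corresponding Bernoulli variances,
\[
  \zeta = \delta^4 u^2 \sum_A c_{AB}^2 \sigma_A^2,
  \qquad
  \tau = \delta^4 \sum_{A,A'} c_{AA'}^2 \sigma_A^2 \sigma_{A'}^2
.\]
Compare $u_0 = \sqrt z/16$ with $u_1 = u_0 + \eta$, where $\eta = 1/(16 \sqrt n)$.
As $u_1 \le \sqrt z/8$ and $\delta \le 2$, both have $\zeta \le z$.
All $\sigma_A^2$ are at least $3/16$, and from $u_0$ to $u_1$ the variance $\sigma_B^2$ grows by at least $\eta/4$.
So the two values of $V_m$ differ by
\[
  \Gamma \gtrsim \delta^4 \left( \frac{u_0 \eta}{m} + \frac{\eta}{m^2} \right)
.\]
The KL divergence between the two laws of the data is at most $\frac{16}{3} n \eta^2 = \frac{1}{48}$,
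so by Pinsker's inequality their total variation distance is below $1/2$.
The two mean squared errors of any estimator $\check V$, biased or not, then sum to at least $\Gamma^2/4$. Hence
\begin{equation} \label{eq:minimax}
  \inf_{\check V} \, \sup_{\zeta \le z} \, \E ( \check V - V_m )^2
  \gtrsim \delta^8 \left( \frac{z}{m^2 n} + \frac{1}{m^4 n} \right)
  \qquad \text{for } \frac1n \le z \le 1
.\end{equation}
For each such kernel, \eqref{eq:final-bounded} matches this up to a constant, simultaneously for all $m$, $n$ and $z$.

An algorithm which sees the data only through $N$ kernel evaluations, however adaptively chosen, touches at most $2N$ points.
Each newly touched point is an independent draw, so the algorithm can be simulated from samples of size $2N$.
Thus \eqref{eq:minimax} applies to it with $2N$ in place of $n$.
Taking $z = 1$ shows that \eqref{eq:final-bounded} requires $\Omega(n)$ kernel evaluations.

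\subsection{Subsampled estimators}

Last, we show why dropping terms from $\hat V_m$ could not have given linear time.
Take two samples, with $m = n_X = n_Y = n$.
Let $\check V$ be a homogeneous quadratic polynomial in at most $N$ kernel values between distinct data points.
The pairs and the coefficients may be random, but are independent of the data.
This includes $\hat V_m$ and its block and incomplete versions.
Suppose that, for all kernels bounded by $1$ and all distributions, $\check V$ is unbiased with $\Var \check V \le K \rate$, where $\kappa = 1$.

Take $k(x,y) = xy$ on $[-1,1]$, and $Y = 0$.
Then $Q = n \check V / 4$ has variance at most $K(\zeta/n + 1/n^2)$, and
\[
  Q = \sum_i \sum_{j < l} \gamma_{ijl} X_i^2 X_j X_l + \sum_{i < j} \beta_{ij} X_i^2 X_j^2 + (\text{terms in four distinct } X_i)
.\]
Here $\gamma_{ijl} = 0$ unless $j$ and $l$ are both neighbors of $i$ in the graph of evaluated pairs.
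Write $\gamma_i = \sum_{j<l} \gamma_{ijl}$ and $\beta_i = \sum_{j \ne i} \beta_{ij}$, with $\beta_{ji} = \beta_{ij}$.
Let $\mu = \E X$ and $s = \E X^2$.

Consider $X_i = \mu + \epsilon_i/2$, with $\epsilon_i$ uniform on $\{-1,0,1\}$.
The monomials in $Q$ are linearly independent on this grid, so all its coefficients have finite second moments.
Expand $Q$ in the orthogonal basis of products of $1$, $\epsilon_i$ and $\chi_i = \epsilon_i^2 - 2/3$.
Since $X_i^2 = s + \mu \epsilon_i + \chi_i/4$,
the coefficient of $\chi_i \epsilon_j \epsilon_l$ is $\gamma_{ijl}/16$,
and that of $\chi_i$ is $(\mu^2 \gamma_i + s \beta_i)/4$.
The variance bound at $\mu = 0$, where $\zeta = 0$, and then at $\mu = 1/2$ gives
\[
  \E \sum_i \sum_{j<l} \gamma_{ijl}^2 + \E \sum_i \beta_i^2 \lesssim \frac{K}{n^2},
  \qquad
  \E \sum_i \gamma_i^2 \lesssim \frac{K}{n}
.\]

On the other hand, unbiasedness says that
$\E Q = \mu^2 (s - \mu^2) + (s - \mu^2)^2 / (2n-2)$ for every law of $X$.
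Comparing coefficients of $s \mu^2$ gives $\E \sum_i \gamma_i = 1 - 1/(n-1) \ge 2/3$.
At most $2N/\sqrt n$ vertices have degree above $\sqrt n$,
and the other vertices $i$ together account for at most $N \sqrt n$ nonzero $\gamma_{ijl}$.
Applying Cauchy--Schwarz to each group,
\[
  \frac23
  \le \Big( \frac{2N}{\sqrt n} \E \sum_i \gamma_i^2 \Big)^{1/2}
    + \Big( N \sqrt n \E \sum_i \sum_{j<l} \gamma_{ijl}^2 \Big)^{1/2}
  \lesssim \Big( \frac{K N}{n^{3/2}} \Big)^{1/2}
.\]
So an estimator of this kind needs
\begin{equation}
  N \gtrsim n^{3/2} / K
\end{equation}
kernel evaluations for the guarantee that \eqref{eq:final-est} achieves with $\bigO(n)$.

\end{document}
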